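# Minimax estimation of residual variance under arbitrary random designs using extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the residual variance $E\{\mathrm{var}(y\mid x)\}$ from $n$ independent and identically distributed observations with bounded conditional fourth moments. The design distribution is arbitrary and unknown, and the conditional variance may depend on $x$.

Suppose that the mean function has a concave modulus of continuity on a separable metric space. Let $B(N)$ be the largest average, over $N$ points, of the squared modulus at the nearest neighbour distances. We show that the minimax root mean squared error has order $B(n\log n)$ whenever this is at least $n^{-1/2+\eta}$, with constants depending only on $\eta>0$. One estimator attains this order for all such spaces and moduli. It extrapolates in the sample size and uses the covariates only through their distances.

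For Hölder functions of any order $s$ on the $d$-dimensional cube, we show that the minimax rate is $n^{-1/2}+(n\log n)^{-2s/d}$. Nonnegative definite quadratic forms, including the classical difference-based estimators, cannot improve on the orders $B(n)$ and $n^{-2s/d}$ in the two settings.

*Some key words:* Bandwidth; Difference-based estimator; Extrapolation; Metric space; Minimax rate; Nonparametric regression; Residual variance.

## 1. Introduction

Consider independent and identically distributed pairs $(x_i,y_i)$ satisfying

$$y_i=g(x_i)+\epsilon_i,\qquad E(\epsilon_i\mid x_i)=0,\qquad 1\le i\le n,\tag{1}$$

where $x_i$ has an unknown distribution $\mu$ on a domain $\mathcal T$. The residual variance $\sigma^2=E(\epsilon^2)$ is the smallest mean squared error with which $y$ can be predicted from $x$. We do not assume that $\mathrm{var}(y\mid x)$ is constant. That assumption is hard to maintain when several sets of covariates are compared, because the omitted covariates become part of the error.

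Difference-based estimators remove $g$ by contrasting neighbouring responses (Rice 1984, Gasser, Sroka and Jennen-Steinmetz 1986, Hall, Kay and Titterington 1990). Tong and Wang (2005) added a further step: compute the differences at several lags and extrapolate to lag zero. They proposed this for arbitrary subsets of normed spaces, with clusters and gaps in the design, and suggested that it escapes the curse of dimensionality. Their theory covers equally spaced points on an interval. It leaves open how accurately $\sigma^2$ can be estimated on a general domain, whether extrapolation helps there, and how large the bandwidth should be.

We first review the known rates, in root mean squared error, for $g$ of Hölder order $s<d/4$ on $[0,1]^d$. Suppose that the conditional variance is constant. On a regular grid the minimax rate is $n^{-2s/d}$ (Cai, Levine and Wang 2009). A random design supplies a small proportion of very close pairs, and these give faster rates (Robins et al. 2008, Shen et al. 2020, Dobriban et al. 2026). For densities bounded above and below, Aronow and Lopatto (2026) showed that the minimax exponent is $4s/(d+4s)$ for $s\le1$ and $2(s+1)/(d+4)$ for $s>1$.

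When the conditional variance is not constant, the closest pairs need not represent the population. Devroye et al. (2003) obtained the order $n^{-1/2}+n^{-2/d}$ in mean absolute error for Lipschitz $g$, bounded data and $d\ge3$; see also Liitiäinen, Corona and Lendasse (2010) and Devroye et al. (2018). Under conditions on the design density, Newey and Robins (2018) and McClean et al. (2024) obtained $n^{-2s/d}$ up to logarithms. The lower bounds of Robins et al. (2009) and Aronow and Lopatto (2026) are smaller by a power of $n$.

In this paper we determine the minimax rate when neither the design distribution nor the shape of the variance function is restricted. For $s<d/4$ it is $(n\log n)^{-2s/d}$, so none of these upper or lower bounds gives the rate for this model. The same phenomenon holds on every separable metric space, away from the root-$n$ regime. The best accuracy from $n$ observations is determined by the nearest neighbour distances among $n\log n$ points, and extrapolation attains it.

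Effective sample sizes of order $n\log n$ are known for functionals of discrete distributions (Valiant and Valiant 2011, Jiao et al. 2015, Orlitsky, Suresh and Wu 2016, Wu and Yang 2019). We borrow Chebyshev polynomials and Poisson moment matching from that literature. Zeng et al. (2024) used moment matching to bound the risk for treatment effects with a categorical covariate, and Kong and Valiant (2018) used polynomial approximation for residual variance in linear models. Multiplying two residuals computed from separate samples follows Newey and Robins (2018).

Section 2 presents the estimator and the results for metric spaces. Section 3 compares it with quadratic forms, and Section 4 treats higher smoothness. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendices.

## 2. Main results

For a class $\mathcal G$ of functions on $\mathcal T$, let $\mathcal P(\mathcal G)$ contain all distributions satisfying (1) with $g\in\mathcal G$ and $E(y^4\mid x)\le1$. Define

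$$R_n(\mathcal G)=\inf_{\hat\sigma^2}\ \sup_{\mathcal P(\mathcal G)}\{E(\hat\sigma^2-\sigma^2)^2\}^{1/2}.$$

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2·1. *Motivation*

On an equally spaced design, the lag-$j$ Rice estimator is an average of Rice estimators from subsamples of size about $n/j$. Extrapolation in the lag is therefore extrapolation in the sample size. Tong and Wang used an expansion of the bias that requires a regular design. For a random design there is an exact identity instead.

Take $\mathcal T=[0,1]$. Sort $l+1$ observations, breaking ties at random, and join the last to the first. Let $S_l$ be half the mean squared difference of successive responses. Let $G$ be the periodic extension of $g$ composed with the quantile function of $\mu$. Each error occurs in exactly two differences, so

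$$E(S_l)=\sigma^2+\int_0^1 l(1-u)^{l-1}V(u)\,du,\qquad V(u)=\frac12\int_0^1\{G(v+u)-G(v)\}^2dv.\tag{2}$$

The kernel in (2) has width $1/l$. A signed combination of these kernels can be narrower than any one of them.

For an integer bandwidth $m\ge1$, put $k=\lfloor n/(12m)\rfloor$ and $N=km^2$. Define polynomials by

$$F(\cos^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2,\qquad q(z)=zF(z)^4=\sum_{r=1}^{4m-3}a_rz^r,\qquad Q(z)=q(z^k).\tag{3}$$

Then $\sum_r a_r=1$, and the combination $\sum_ra_rS_{rk}$ has kernel $Q'(1-u)$. Lemma 1 shows that this kernel has width $1/N$ and that $\sum_r|a_r|\le e^{8m}$. Thus the effective sample size grows in proportion to $m$, at a cost in variance that is at most exponential in $m$. When the bias dominates by a power of $n$, we can afford $m$ of order $\log n$.

Averaged over all subsamples, $\sum_r a_rS_{rk}$ is a linear combination of cyclic lag-$j$ Rice estimators. It has the form used by Tong and Wang, with different weights.

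### 2·2. *Methodology*

Let $(\mathcal T,\rho)$ be a separable metric space. There is now no ordering. Nearest neighbours are an inadequate substitute, because one observation may be the nearest neighbour of all the others, and then its error does not average out. We use the inverse distance weights of Shepard (1968), with exponent $m$:

$$W_{jl}(x)=\frac{\rho(x,x_j)^{-m}}{\sum_{i=1}^l\rho(x,x_i)^{-m}},\qquad \hat g_l(x)=\sum_{j=1}^lW_{jl}(x)y_j.\tag{4}$$

If some of $x_1,\ldots,x_l$ coincide with $x$, those points share the weight equally. The extrapolated fit is

$$\hat g=\sum_ra_r\hat g_{rk}.$$

Compute two copies $\hat g^{(1)}$ and $\hat g^{(2)}$ from disjoint samples of size $4mk$. Let $I$ index the remaining observations, so that $|I|\ge n/3$. Our estimator is

$$\hat\sigma^2=\frac1{|I|}\sum_{i\in I}\{y_i-\hat g^{(1)}(x_i)\}\{y_i-\hat g^{(2)}(x_i)\}.\tag{5}$$

The fits need not be consistent for $g$. Their weights sum to one, so each factor in (5) is a linear combination of paired differences.

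### 2·3. *Asymptotic results*

Let $\omega:[0,\infty)\to[0,2]$ be continuous, nondecreasing and concave, with $\omega(0)=0$. Define

$$\mathcal G_\omega=\{g:|g(x)-g(x')|\le\omega(\rho(x,x'))\text{ for all }x,x'\in\mathcal T\}.$$

The main example is $\omega(t)=\min(2,Lt^s)$ with $0<s\le1$. The bound 2 reflects the fact that $|g|\le1$ almost everywhere. For $N\ge2$, let

$$B(N)=\sup_{z_1,\ldots,z_N\in\mathcal T}\ \frac1N\sum_{i=1}^N\min_{j\ne i}\omega(\rho(z_i,z_j))^2,$$

where repeated points are allowed and a noninteger argument is rounded down. We have

$$B(N')\le B(N)\le 2(N'/N)B(N'),\qquad 2\le N\le N'.\tag{6}$$

For the first inequality, retain the $N$ points with the largest terms. For the second, add copies of the point with the smallest term.

**Theorem 1.** *There is an absolute constant $C$ such that, for every distribution in $\mathcal P(\mathcal G_\omega)$ and every $m$ with $k\ge2$,*

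$$0\le E(\hat\sigma^2)-\sigma^2\le CN^{2/m}B(N),\tag{7}$$

$$\{\mathrm{var}(\hat\sigma^2)\}^{1/2}\le Ce^{17m}n^{-1/2}\log n.\tag{8}$$

**Theorem 2.** *For every separable metric space $\mathcal T$ and every modulus $\omega$ as above, the following hold.*

*(a) There are absolute constants $c$ and $n_0$ such that, for $n\ge n_0$,*

$$R_n(\mathcal G_\omega)\ge c\{B(n\log n)+n^{-1/2}\}.$$

*(b) Let $0<\eta<1/2$ and $m=\lceil(\eta/18)\log n\rceil$. There are constants $C_\eta$ and $n_\eta$, depending only on $\eta$, such that, for $n\ge n_\eta$,*

$$\sup_{\mathcal P(\mathcal G_\omega)}\{E(\hat\sigma^2-\sigma^2)^2\}^{1/2}\le C_\eta\{B(n\log n)+n^{-1/2+\eta}\}.$$

*In particular, $R_n(\mathcal G_\omega)$ has order $B(n\log n)$ whenever $B(n\log n)\ge n^{-1/2+\eta}$.*

No dimension or doubling condition is imposed on $\mathcal T$. Both $\mathcal T$ and $\omega$ may change with $n$.

### 2·4. *The choice of the bandwidth*

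The bandwidth in Theorem 2(b) involves neither $\mathcal T$, $\omega$ nor $\mu$. The same estimator is therefore minimax in order for all domains and moduli with $B(n\log n)\ge n^{-1/2+\eta}$. We may also take $\mathcal T$ to be the unknown support of $\mu$, so the estimator benefits automatically from clusters, gaps and low intrinsic dimension.

Theorem 2(a) shows that no other bandwidth, including one chosen from the data, improves the order of the maximum risk in this range. This is a statement about rates. Our bound on $C_\eta$ is large and does not suggest a numerical bandwidth for small samples.

## 3. Comparisons with other estimators

The estimators of Rice (1984), Gasser et al. (1986) and Hall et al. (1990) have the form $\mathbf y^T\mathbf D\mathbf y$, where $\mathbf y=(y_1,\ldots,y_n)^T$ and $\mathbf D$ is nonnegative definite. So does the normalized residual sum of squares of any linear smoother tuned using only the design. No such estimator obtains the enlargement of the sample size.

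**Theorem 3.** *Let $\mathbf D$ be a nonnegative definite matrix depending measurably on $x_1,\ldots,x_n$. For an absolute constant $c$ and all $n\ge2$,*

$$\sup_{\mathcal P(\mathcal G_\omega)}|E(\mathbf y^T\mathbf D\mathbf y)-\sigma^2|\ge cB(n).$$

The matrix may be chosen with knowledge of $\mathcal T$ and $\omega$. In the range covered by Theorem 2, the whole class is suboptimal whenever $B(n\log n)=o\{B(n)\}$.

## 4. Extension to smoother mean functions

Let $\mathcal H(s,L)$ contain the functions on $[0,1]^d$ whose derivatives through order $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

For $s>1$ we need to remove local polynomials. Their Gram matrices may be nearly singular under an arbitrary design, and many cells may be empty. We therefore fit all resolutions together by a least squares recursion that inverts no matrix. Its bias is again a mixture of geometric sequences in the sample size, so the weights (3) still apply.

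Divide the cube into $2^{jd}$ dyadic cells. Let $\phi_j(x)$ have one block for each cell. The block for the cell containing $x$ lists the monomials of degree at most $\lceil d/4\rceil$, in coordinates that rescale the cell to $[0,1]^d$. All other blocks are zero. Put

$$J=\lceil d^{-1}\log_2N\rceil,\qquad j_0=\lfloor J/4\rfloor,\qquad j_1=J+\lfloor J/8\rfloor,$$

$$\Phi(x)=c_d\big(2^{-d|j-J|/8}\phi_j(x)\big)_{j_0\le j\le j_1},$$

where $c_d>0$ depends only on $d$ and ensures that the Euclidean norm satisfies $|\Phi(x)|^2\le1/2$. Starting from $\theta_0=0$, define

$$\theta_t=\theta_{t-1}+\{y_t-\theta_{t-1}^T\Phi(x_t)\}\Phi(x_t),\qquad f_t=\theta_t^T\Phi,\qquad t\le4mk.\tag{9}$$

With $I$ as in (5), set

$$\tilde g=\sum_r\frac{a_r}k\sum_{i=0}^{k-1}f_{rk+i},\qquad \tilde\sigma^2=\frac1{|I|}\sum_{i\in I}y_i\{y_i-\tilde g(x_i)\}.$$

**Theorem 4.** *Fix $d\ge1$ and $s,L>0$. As $n\to\infty$,*

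$$R_n\{\mathcal H(s,L)\}\asymp n^{-1/2}+(n\log n)^{-2s/d}.$$

*The estimator $\tilde\sigma^2$ attains this rate with $m=1$ if $s\ge d/4$. If $s<d/4$, it does so with $m=\lceil\eta\log n\rceil$, for any fixed $\eta$ satisfying*

$$0<9\eta<\min\{1/2-2s/d,\ s/(8d)\}.$$

*Every quadratic form as in Theorem 3 has maximum absolute bias at least $cn^{-2s/d}$ over this class, where $c$ depends only on $d$, $s$ and $L$.*

## 5. Some applications

*Spheres, manifolds and fractals.* Suppose that the largest number of points of $\mathcal T$ at mutual distance at least $t$ has order $t^{-d}$ for $0<t\le1$, where $d$ need not be an integer. Let $\omega(t)=\min(2,Lt^s)$, with $s\le1$ and $d>4s$. The $i$th largest term in the definition of $B(N)$ is $O(i^{-2s/d})$, and a packing gives a matching lower bound for the average. Hence $B(N)\asymp N^{-2s/d}$, and the minimax rate is $(n\log n)^{-2s/d}$.

*A categorical covariate.* For $p\ge2$ categories with unrelated means, $B(N)\asymp\min(1,p/N)$. If $p\ge n^{1/2+\delta}$ for a fixed $\delta>0$, the minimax rate is $\min\{1,p/(n\log n)\}$. When $n\le p=o(n\log n)$, estimator (5) is uniformly consistent, while no nonnegative definite quadratic form is.

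*High dimensions.* By a volume comparison, the unit ball of any $d$-dimensional normed space contains $2^d$ points at mutual distance at least $1/2$. For $\omega(t)=\min(2,t)$, the minimax risk is therefore bounded away from zero as long as $n\log n\le2^d$. In model (1), no estimator avoids the curse of dimensionality uniformly over designs.

## 6. Conclusion

Extrapolation improves the order of the risk for residual variance, with no regularity of the design. Its gain is a factor $\log n$ in the sample size, and no method gains more. We have proved this for Hölder classes with $s<d/4$, and for all separable metric spaces away from the root-$n$ regime.

Our upper bounds apply to identically distributed errors as a special case. Our lower bounds use discrete designs and nonconstant conditional variances, so they do not apply when a bounded density or a constant variance is assumed. On a general metric space, Theorem 2 leaves a gap when $B(n\log n)\le n^{-1/2+o(1)}$. Closing that gap and finding weights that work well in moderate samples remain open.

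## Appendix 1

*Proof of Theorem 1*

We begin with two lemmas. Write $A=\sum_r|a_r|\ge1$, and let $\mathcal D$ be the set of powers of two in $[1,N]$.

**Lemma 1.**

*(a) $A\le e^{8m}$, and $0\le q(z)\le\min[1,\{m^2(1-z)\}^{-1}]$ on $[0,1]$.*

*(b) For $0\le u\le1$,*

$$|Q'(1-u)|\le\frac{CN}{(1+Nu)^3}\le C\sum_{l\in\mathcal D}(l/N)^2\,l(1-u)^{l-1}.$$

*Proof.* (a) We have $F(z)=U_{m-1}(\sqrt z)^2/m^2$, where $U_j$ is the Chebyshev polynomial of the second kind. The recursion $U_{j+1}(t)=2tU_j(t)-U_{j-1}(t)$ shows that the absolute coefficients of $U_j$ sum to at most $(1+\sqrt2)^j\le e^j$. This bounds $A$. The bounds on $q$ hold for $F$ by (3), and $q\le F$.

(b) Markov's inequality for polynomials gives $|F'|\le m^2$ on $[0,1]$. Thus $|q'|\le5m^2F^3$, and

$$|Q'(1-u)|\le5N(1-u)^{k-1}F\{(1-u)^k\}^3.$$

If $ku\le1$, then $1-(1-u)^k\ge ku/2$, so $F\{(1-u)^k\}\le\min\{1,2/(Nu)\}$. If $ku>1$, then $F\{(1-u)^k\}\le2/m^2$ and $(1-u)^{k-1}\le C(ku)^{-3}$. Both cases give the first inequality.

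For the second, take the largest $l\in\mathcal D$ with $l\le\min(N,1/u)$. Then $(1-u)^{l-1}\ge e^{-1}$ and $l\ge N/\{2(1+Nu)\}$, so this single term suffices. ∎

**Lemma 2.** *For bounded measurable $h$, let $M_lh(x)=E\sum_{j\le l}W_{jl}(x)h(x_j)$. Then*

*(a)* $\displaystyle\Big|\sum_ra_rM_{rk}h(x)\Big|\le C\sum_{l\in\mathcal D}(l/N)^2M_l|h|(x)$;

*(b)* $\displaystyle\sum_{j\le l}W_{jl}(x)\,\omega(\rho(x,x_j))\le l^{1/m}\min_{j\le l}\omega(\rho(x,x_j))$;

*(c)* $\displaystyle\Big\{E\Big(\int W_{jl}\,d\mu\Big)^2\Big\}^{1/2}\le C2^m(1+\log l)/l$.

*Proof.* (a) First use weights proportional to $w(z)=\{\rho(x,z)+\tau\}^{-m}$, with $\tau>0$. Put $\varphi(t)=\int e^{-tw}d\mu$. The identity $1/v=\int_0^\infty e^{-tv}dt$ and independence give

$$M_lh(x)=\int_0^\infty l\varphi(t)^{l-1}\Big(\int hwe^{-tw}d\mu\Big)dt.$$

The signed combination replaces $l\varphi^{l-1}$ by $Q'(\varphi)$. Apply Lemma 1(b), and let $\tau\downarrow0$ using bounded convergence.

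(b) The claim is immediate if the smallest distance is zero. Otherwise let $t_j\ge1$ be the ratio of $\rho(x,x_j)$ to the smallest distance. By concavity, $\omega(\rho(x,x_j))\le t_j\min_i\omega(\rho(x,x_i))$. Jensen's inequality gives

$$\Big(\sum_jW_{jl}t_j\Big)^m\le\sum_jW_{jl}t_j^m=\frac l{\sum_jt_j^{-m}}\le l.$$

(c) Condition on $x_j$, and put $p(x)=\mu\{z:\rho(z,x_j)\le\rho(x,x_j)\}$. Any $x_i$ in this ball satisfies $\rho(x,x_i)\le2\rho(x,x_j)$, and hence $W_{il}(x)\ge2^{-m}W_{jl}(x)$. Therefore $W_{jl}(x)\le2^m/(1+Z)$, where $Z$ is binomial with parameters $l-1$ and $p(x)$. Moreover,

$$E(1+Z)^{-2}\le2E\{(Z+1)(Z+2)\}^{-1}\le2/\{lp(x)\}^2.$$

Since $\mu\{p\le u\}\le u$, Minkowski's inequality bounds the left side of (c) by $2^m\int_0^1\min\{1,\sqrt2/(lu)\}\,du$. ∎

Part (c) replaces the Euclidean cone argument of Stone (1977). When $m$ is a small multiple of $\log n$, the loss in (b) is a constant and the loss in (c) is a small power of $n$.

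**1. Proof of (7).** Put $\bar g=E\hat g$. Given the first two samples, the mean of $\hat\sigma^2$ is $\sigma^2+Z_0$, where

$$Z_0=\langle g-\hat g^{(1)},g-\hat g^{(2)}\rangle.$$

The bias is thus $\|g-\bar g\|^2$. Apply Lemma 2(a) with $h=g-g(x)$, followed by Lemma 2(b), to obtain

$$|g(x)-\bar g(x)|\le CN^{1/m}\sum_{l\in\mathcal D}(l/N)^2E\min_{j\le l}\omega(\rho(x,x_j)).$$

If $x$ is drawn independently from $\mu$, exchangeability bounds the second moment of the minimum by $B(l+1)$. By (6), this is at most $2(N/l)B(N)$. Hence

$$\|g-\bar g\|\le CN^{1/m}B(N)^{1/2}\sum_{l\in\mathcal D}(l/N)^{3/2}\le CN^{1/m}B(N)^{1/2}.$$

**2. Proof of (8).** Each $\hat g_l(x)$ is a convex combination of responses, so $E\hat g(x)^2\le A^2$. The expected conditional variance of $\hat\sigma^2$, given the first two samples, is therefore at most $E(|y|+A)^4/|I|\le CA^4/n$.

For $Z_0$ we use the Efron–Stein inequality: the variance is at most half the sum of the mean squared changes caused by replacing each observation with an independent copy. Consider observation $j$ of the first sample. For $l\ge\max(j,2)$, let $\hat g_l^{-j}$ be the fit (4) with that observation omitted. Then

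$$\hat g_l-\hat g_l^{-j}=W_{jl}(y_j-\hat g_l^{-j}).$$

Condition on the design points of the first sample. For almost every $x$, the variables $y_j-\hat g_l^{-j}(x)$ and $g(x)-\hat g^{(2)}(x)$ are independent, with root mean squares at most $2$ and $2A$. Minkowski's inequality and Lemma 2(c) give

$$\{E\langle\hat g_l-\hat g_l^{-j},g-\hat g^{(2)}\rangle^2\}^{1/2}\le CA2^m(\log n)/k,\qquad k\le l\le n.$$

A replacement consists of an omission and an insertion. Summing over $l=rk$ with weights $|a_r|$, it changes $Z_0$ by at most $CA^22^m(\log n)/k$ in root mean square. The second sample is treated in the same way. Consequently

$$\mathrm{var}(\hat\sigma^2)\le CA^44^mm^2(\log n)^2/n,$$

and (8) follows from Lemma 1(a). ∎

## Appendix 2

*Proof of Theorem 2*

For the bandwidth in (b), $N$ has order $n\log n$, $N^{2/m}\le e^{72/\eta}$, and $e^{17m}\log n\le C_\eta n^\eta$. Thus (b) follows from Theorem 1 and (6).

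For the lower bounds, say that $\mathcal G$ *contains a box* with points $z_1,\ldots,z_p$ and sides $\gamma_i\in[0,1]$ if every vector $v$ with $|v_i|\le\gamma_i$ equals $(g(z_i))_{i\le p}$ for some $g\in\mathcal G$. Call $\Delta=p^{-1}\sum_i\gamma_i^2$ its *size*.

For $\mathcal G_\omega$, any points carry a box with $\gamma_i=\frac12\min_{j\ne i}\omega(\rho(z_i,z_j))$. Indeed, $|v_i-v_j|\le\omega(\rho(z_i,z_j))$, and $\omega$ is subadditive, so $g(x)=\min_i\{v_i+\omega(\rho(x,z_i))\}$ is an extension in $\mathcal G_\omega$. Thus there are boxes on $p$ points with size arbitrarily close to $B(p)/4$. Part (a) now follows from (6) and the next lemma.

**Lemma 3.** *Let $K=\lceil3\log n\rceil$ and $p=160nK$. If $\mathcal G$ contains a box of size $\Delta$ on $p$ points, then $R_n(\mathcal G)\ge c(\Delta+n^{-1/2})$ for $n\ge n_0$, where $c$ and $n_0$ are absolute.*

*Proof.* Take $x=z_1$, and let $y$ be symmetric on $\{-1,0,1\}$ with $\mathrm{pr}(y\ne0)$ equal to $1/2$ or $1/2+n^{-1/2}/4$. The usual two-point bound gives $R_n\ge cn^{-1/2}$. We may therefore assume that $\Delta\ge n^{-1/2}$.

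**1. Two distributions with matching moments.** Let $\mathcal U=\{2,3,5\}\cup\{j^2:1\le j\le K\}$, and put

$$c_u=u\prod_{v\in\mathcal U,\ v\ne u}\frac v{v-u}.$$

Lagrange interpolation at zero gives

$$\sum_uc_u/u=1,\qquad\sum_uc_uu^j=0\quad(0\le j\le K+1).\tag{10}$$

The sum $C_0=\sum_uu|c_u|$ is bounded by an absolute constant. To see this, note that

$$\prod_{i\le K,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(K!)^2}{(K-j)!(K+j)!}\le2.$$

The three extra nodes contribute a factor $O(j^{-6})$, so $u|c_u|=O(j^{-2})$ at $u=j^2$. For $u=2,3,5$, the product $\prod_i|1-u/i^2|^{-1}$ converges.

Let $\nu_\pm$ put mass $\max(\pm c_u,0)/C_0$ at $u\in\mathcal U$, and the remaining mass at zero. By (10), both distributions have mean $1/2$ and the same mass at zero. Interpreting $1/0$ as zero, the means $t_\pm=\int u^{-1}d\nu_\pm$ satisfy $t_+-t_-=1/C_0$.

**2. The priors.** Draw $u_1,\ldots,u_p$ independently from $\nu_+$, or from $\nu_-$. An observation has label $i$ with probability $u_i/\sum_ju_j$. Given this label, $x=z_i$ and $y\in\{-1,1\}$ has mean $\gamma_i/u_i$. This distribution belongs to $\mathcal P(\mathcal G)$. On the event that all $u_i$ vanish, whose probability tends to zero, use any member of the class. Otherwise

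$$1-\sigma^2=\frac{\sum_i\gamma_i^2/u_i}{\sum_iu_i}.$$

The numerator has mean $p\Delta t_\pm$ and variance at most $p\Delta$. The denominator has mean $p/2$ and variance at most $pK^2$. Since $p\Delta\ge n^{1/2}$, Chebyshev's inequality gives, uniformly over boxes,

$$1-\sigma^2=2\Delta\{t_\pm+o_P(1)\}.\tag{11}$$

**3. Comparison of the experiments.** Put $\lambda=1/(20K)$, and observe a Poisson number of labelled observations with mean $\lambda\sum_iu_i$. This mean is $4n\{1+o_P(1)\}$, so at least $n$ observations are available with probability tending to one.

Given $u_i=u>0$, the numbers $n_\pm$ of responses $\pm1$ with label $i$ have probability

$$\sum_{j\ge0}\frac{(-\lambda u)^j}{j!}\,\frac{\{\lambda(u+\gamma_i)/2\}^{n_+}}{n_+!}\,\frac{\{\lambda(u-\gamma_i)/2\}^{n_-}}{n_-!}.$$

By (10), terms with $j+n_++n_-\le K$ contribute equally to the two mixtures. So does the event $u_i=0$. The absolute values of all terms with $j+n_++n_-=t$ sum to $(2\lambda u)^t/t!$. The total variation distance for one label is thus at most

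$$\sum_{t>K}\frac{(K/10)^t}{t!}\le\sum_{t>K}(e/10)^t\le e^{-K}.$$

The counts are sufficient and are independent across labels. Hence the distance between the full mixtures is at most $pe^{-K}=o(1)$.

Apply an estimator with maximum root mean squared error $R$ to the first $n$ observations, and choose the nearer of $1-2\Delta t_\pm$. By (11) and Markov's inequality, the two error probabilities sum to at most $C(R/\Delta)^2+o(1)$. They must sum to at least $1-o(1)$, so $R\ge c\Delta$. ∎

## Appendix 3

*Proof of Theorem 3*

Suppose that $\mathcal G$ contains a box of size $\Delta$ on $p=200n$ points. We show that the maximum absolute bias $R$ is at least $\Delta/11$. By (6), this suffices. We may assume that $R$ is finite.

Put $\lambda=1/100$. Independently for each $i$, let $u_i=1$ with probability $\lambda$, and let $u_i=\lambda$ otherwise. Call labels of the second kind light. Set $\Lambda=\sum_iu_i\ge\lambda p=2n$, and give label $i$ probability $u_i/\Lambda$. Draw a Poisson number of labels with mean $\Lambda$. Construct $\mathbf D$ from the first $n$ design points, and set $\mathbf D=0$ if there are fewer than $n$. Given the $u_i$, the probability $\pi$ of having at least $n$ points is at least $1/2$.

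Consider two models for the responses. In the first, every response with label $i$ is $\pm\gamma_i$, with independent fair signs. In the second, the responses with a given light label share one sign, which is part of $g$; the other responses are unchanged. The residual variances are

$$\sigma_1^2=\Lambda^{-1}\sum_iu_i\gamma_i^2,\qquad \sigma_2^2=\sigma_1^2-\lambda\Lambda^{-1}\sum_{i\text{ light}}\gamma_i^2.$$

We have $Eu_i\le2\lambda$ and $E(\Lambda\mid i\text{ light})\le2\lambda p$. Using Jensen's inequality for the second bound,

$$E\sigma_1^2\le2\Delta,\qquad E(\sigma_1^2-\sigma_2^2)\ge(1-\lambda)\Delta/2.$$

Let $T_i\ge0$ be the trace of the block of $\mathbf D$ belonging to label $i$. In the first model, the conditional mean of $\mathbf y^T\mathbf D\mathbf y$ is $\sum_i\gamma_i^2T_i$. In the second, average over independent fair choices of the shared signs. For a light label this replaces $T_i$ by the sum of all entries of its block. That sum is nonnegative, and it equals $T_i$ if the label occurs at most once. Hence the conditional mean falls by at most

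$$\sum_i\gamma_i^2T_i\,1\{i\text{ is light and occurs at least twice}\}.$$

Given the labelled Poisson sample, a label occurring $j\ge2$ times is light with probability at most

$$\frac{(1-\lambda)e^{-\lambda}\lambda^j}{\lambda e^{-1}}\le e\lambda.$$

Taking expectations and using the bias bound in both models gives

$$E\{\pi(\sigma_1^2-\sigma_2^2)\}-2R\le e\lambda(E\sigma_1^2+R).$$

Thus $(2+e\lambda)R\ge\{(1-\lambda)/4-2e\lambda\}\Delta$, which implies $R\ge\Delta/11$. ∎

## Appendix 4

*Proof of Theorem 4*

Constants may now depend on $d$, $s$ and $L$. Smooth bumps with disjoint supports show that $\mathcal H(s,L)$ contains a box on $p$ grid points with all sides equal to $cp^{-s/d}$. Lemma 3 and Appendix 3 give both lower bounds.

For $s>d/4$ we have $\mathcal H(s,L)\subset\mathcal H(d/4,CL)$. We may therefore assume that $\alpha=s/d\le1/4$. Put $M=N^{1-2\alpha}$, and note that $nm/24\le N\le nm$.

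**1. Approximation.** Let $g_j$ be the piecewise Taylor polynomial of $g$ on the cells of level $j$, so that $\|g-g_j\|_\infty\le C2^{-js}$. In the basis $\phi_j$, the coefficients of $g_j-g_{j-1}$ are $O(2^{-js})$. Those of $g_{j_0}$ are $O(1)$.

Group the coordinates of $\Phi$ according to the cell of level $j_0$ that contains their support. For $J\le j\le j_1$, telescoping gives $g_j=\beta_j^T\Phi$, where each group of $\beta_j$ has squared norm at most

$$C2^{-j_0d}\Big\{2^{j_0d+d(J-j_0)/4}+\sum_{i=j_0+1}^j2^{i(d-2s)+d|i-J|/4}\Big\}\le C2^{-j_0d+j(d-2s)+d(j-J)/4}.$$

Here we used $d-2s\ge d/2$ and $j_0\le J/4$. Taking $j=J$ and summing over groups yields

$$|\beta_J|^2\le CM,\qquad\|g-g_J\|_\infty^2\le CN^{-2\alpha}.\tag{12}$$

Taking $j=j_1$, each group has squared norm at most $CMN^{-3/32}$. Since $\alpha/4<3/32$,

$$\max_{\text{groups}}|\beta_{j_1,\text{group}}|^2+n\|g-g_{j_1}\|_\infty^2\le CMN^{-\alpha/4}.\tag{13}$$

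**2. Bias.** Define $\Sigma=\int\Phi\Phi^Td\mu$, $b=\int g\Phi\,d\mu$, and $Sh=\Phi^T\int h\Phi\,d\mu$. The operator $S$ is self-adjoint on $L^2(\mu)$, with spectrum in $[0,1/2]$. Writing $\bar\theta_t=E\theta_t$ and $\bar f_t=Ef_t$, we obtain from (9)

$$\bar\theta_t=\sum_{i<t}(1-\Sigma)^ib,\qquad g-\bar f_t=(1-S)^tg.\tag{14}$$

Therefore $E\tilde\sigma^2-\sigma^2=\langle g,\Psi(S)g\rangle$, where

$$\Psi(v)=q\{(1-v)^k\}\,\frac1k\sum_{i<k}(1-v)^i.$$

Lemma 1(a) gives $0\le\Psi\le1$ and $v\Psi(v)\le1/(km^2)=1/N$. By (12),

$$0\le E\tilde\sigma^2-\sigma^2\le2\beta_J^T\Sigma\Psi(\Sigma)\beta_J+2\|g-g_J\|^2\le CN^{-2\alpha}.\tag{15}$$

**3. Bounds for the recursion.** By linearity, $f_t=f_t^g+f_t^\epsilon$, where the two terms use the responses $g(x_i)$ and $\epsilon_i$ respectively. Write $\Phi_i=\Phi(x_i)$.

For fixed $x$, set $v_t=\Phi(x)$ and $v_{i-1}=(1-\Phi_i\Phi_i^T)v_i$. Then

$$f_t^\epsilon(x)=\sum_{i\le t}\epsilon_i\Phi_i^Tv_i,\qquad(\Phi_i^Tv_i)^2\le|v_i|^2-|v_{i-1}|^2.$$

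Conditioning on the design and summing gives

$$Ef_t^\epsilon(x)^2\le1.\tag{16}$$

For $f_t^g$ we use the potential argument of Cesa-Bianchi, Long and Warmuth (1996). Let $e_t=g(x_t)-f^g_{t-1}(x_t)$ and $\delta_t=(g-g_J)(x_t)$. Its coefficient vector satisfies

$$|\theta_t^g-\beta_J|^2-|\theta_{t-1}^g-\beta_J|^2=2e_t(\delta_t-e_t)+e_t^2|\Phi_t|^2\le\delta_t^2-e_t^2/2.$$

Thus (12) implies

$$\sum_{t\le4mk}e_t^2\le CM.\tag{17}$$

Finally, (14) gives

$$\bar\theta_t=\{1-(1-\Sigma)^t\}\beta_{j_1}+\sum_{i<t}(1-\Sigma)^i\int(g-g_{j_1})\Phi\,d\mu.$$

Each $\Phi(x)$ is supported in one group, so $\Sigma$ is block diagonal. In each group, the first term has norm at most that of $\beta_{j_1}$. The second term has squared norm at most $t\|g-g_{j_1}\|^2$, since $v\{\sum_{i<t}(1-v)^i\}^2\le t$. From (13) and (14),

$$\|\bar f_t\|_\infty^2\le CMN^{-\alpha/4},\qquad\|\bar f_t\|\le1.\tag{18}$$

**4. Variance.** By (16) and (17),

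$$E\|\tilde g\|^2\le CA^2(1+M/k)\le CA^2m^2.$$

The expected conditional variance of $\tilde\sigma^2$, given the observations used in (9), is therefore at most $CA^2m^2/n$. Its conditional mean is $Ey^2-\langle g,\tilde g\rangle$.

Let $\xi_i$ be $\{y_i-f_{i-1}(x_i)\}\Phi_i$ minus its conditional mean given the earlier observations. These are martingale differences, and

$$\theta_t-\bar\theta_t=\sum_{i\le t}(1-\Sigma)^{t-i}\xi_i.$$

Since $\langle g,f_t\rangle=b^T\theta_t$, formula (14) gives, for each $r$,

$$\frac1k\sum_{t=rk}^{rk+k-1}\langle g,f_t-\bar f_t\rangle=\frac1k\sum_{i=1}^{rk+k-1}\big(\bar\theta_{rk+k-i}-\bar\theta_{\max(rk-i,0)}\big)^T\xi_i.$$

With $h_i=\bar f_{rk+k-i}-\bar f_{\max(rk-i,0)}$, the variance of this expression is at most

$$\frac3{k^2}\sum_iE\big[\{\epsilon_i^2+f^\epsilon_{i-1}(x_i)^2+e_i^2\}h_i(x_i)^2\big]\le\frac C{k^2}\big(n+M^2N^{-\alpha/4}\big).$$

For the first two terms we used $E(\epsilon_i^2\mid x_i)\le1$, (16) and $\|h_i\|\le2$. For the third we used (17) and the uniform bound in (18).

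Summing the standard deviations with weights $|a_r|$, and using (15) and $Am^2\le Ce^{9m}$, we conclude that

$$\{E(\tilde\sigma^2-\sigma^2)^2\}^{1/2}\le CN^{-2\alpha}+Ce^{9m}\big(n^{-1/2}+N^{-2\alpha-\alpha/8}\big).$$

For $\alpha=1/4$ and $m=1$, this is $O(n^{-1/2})$. For $\alpha<1/4$ and the stated bandwidth, the second term is smaller than $n^{-2\alpha}$ by a power of $n$, and the first is $O\{(n\log n)^{-2\alpha}\}$. ∎
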